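\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathrsfs,natbib}

\newcommand{\proofdone}{\hspace*{\fill} \qed}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\nx}{n_\mathrm{x}}
\newcommand{\nw}{n_\mathrm{w}}
\newcommand{\nz}{n_\mathrm{z}}

\begin{document}
\begin{frontmatter}

\title{Incremental Performance of Fixed-Point Implementations of Discrete-Time Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix inequality on the differential form certifies the incremental $\ell_2$-gain of a discrete-time nonlinear system with real-valued signals. In this paper, it is asked how much of this guarantee can be kept when the inputs and outputs are fixed-point numbers. Rounding to nearest can make the gain infinite, however long the words are. Let $\gamma_p$ be the incremental $\ell_p$-gain of a nonzero system and $\kappa$ the ratio of the output step to the input step. It is shown that implementations whose error vanishes with growing word length have, in the limit, a gain of at least $\max\{\gamma_2,\sqrt{\kappa\gamma_1},\kappa\}$. Conversely, if the matrix inequality holds strictly on a compact convex invariant region, then for long enough words a periodic finite-memory implementation attains this bound, up to a logarithmic factor and a constant depending on the dimensions. For fixed dimensions, unit certified gain, equal steps and certified time constant $\tau$, the worst case is of order exactly $\tau^{1/4}$. Without strictness, a bounded gain can be impossible. For single-input single-output linear time-invariant systems, it is possible if and only if the impulse response is absolutely summable.
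\end{abstract}

\end{frontmatter}

\section{Introduction}
The incremental $\ell_2$-gain bounds the energy of the difference of two responses by the energy of the difference of their inputs. For \emph{Discrete-Time} (DT) nonlinear systems, \cite{KT} bound this gain through a matrix inequality on the Jacobians, which can be tested with \emph{Linear Parameter-Varying} (LPV) methods. State-dependent storage matrices were added by \cite{KWT}. Both works motivate the DT setting by the use of digital hardware. However, such hardware discretizes amplitude as well as time, while the certificates concern real-valued signals. This raises the question of which incremental gain a digital version of a certified system can have.

Finite word length effects have a long history. Passivity arguments exclude zero-input limit cycles in wave digital filters (\cite{FM}), and stability of forced responses has been studied for overflow (\cite{CMP}). Incrementally stable systems have finite-state approximations of any accuracy on bounded regions (\cite{PGT}). An accuracy bound, however, allows a discrepancy at every sample, and hence does not bound the incremental gain. Gains and Lipschitz constants of given finite-state machines are analyzed in \cite{TMD} and \cite{HOS}. To our knowledge, the least incremental gain among all digital approximations of a given system has not been studied, nor whether it stays bounded as the word length grows.

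In this paper, the main contribution is to determine this least gain for strictly certified systems on a compact convex invariant region, in the limit of long words. For fixed dimensions, it is found up to a logarithmic factor for each system and up to a constant factor in the worst case. Besides the $\ell_2$-gain, it depends on the incremental $\ell_1$-gain, a quantity studied for other purposes in \cite{KF}. The lower bound is elementary. The difficulty is to round the output so that, for \emph{every} input, a change by one quantization step alters only a few output samples. The results describe what is achievable: the internal arithmetic is unrestricted and the constants are not optimized.

Section \ref{sec:problem} states the problem. Section \ref{sec:main} gives the bounds for nonlinear systems, and Section \ref{sec:lti} treats \emph{Linear Time-Invariant} (LTI) systems. Examples follow in Section \ref{sec:example} and conclusions in Section \ref{sec:conclusion}.

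\subsection{Notation}
We write $\mathbb{N}=\{0,1,\dots\}$. The Euclidean norm is $\norm{\cdot}$, its unit ball is $\mathbb{B}$ and the unit vectors are $e_i$. A \emph{sample} of a signal $v$ is one scalar entry $v_i(k)$, and $\norm{v}_p$ is the $\ell_p$-norm over all samples. The length of an interval $U$ is $|U|$. The difference of a quantity between two trajectories is denoted by $\Delta$.

\section{Problem Statement}\label{sec:problem}
We study the system
\begin{subequations}\label{eq:nl}
\begin{align}
x(k+1)&=f(x(k),w(k)),\qquad x(0)=0;\\
z(k)&=h(x(k),w(k));
\end{align}
\end{subequations}
with $w(k)\in\mathscr{W}:=[-1,1]^{\nw}$, $z(k)\in\mathbb{R}^{\nz}$ and $x(k)\in\mathscr{X}$, where $\mathscr{X}\subset\mathbb{R}^{\nx}$ is compact, convex and contains the origin. The maps $f,h$ are continuously differentiable near $\mathscr{X}\times\mathscr{W}$ and vanish at the origin, and $f(\mathscr{X}\times\mathscr{W})\subseteq\mathscr{X}$. Signals are extended by zero to negative times.

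The input-output map is denoted by $G$ and is assumed to be nonzero. For $p=1,2$, the \emph{incremental $\ell_p$-gain} $\gamma_p\in(0,\infty]$ is the least constant with $\norm{Gw-G\tilde w}_p\le\gamma_p\norm{w-\tilde w}_p$ for all inputs. Let $A_\delta,B_\delta$ be the Jacobians of $f$ with respect to $x,w$, and $C_\delta,D_\delta$ those of $h$.

\begin{defn}[Certificate]\label{def:cert}
Let $\gamma>0$ and $0<\alpha\le1$. System \eqref{eq:nl} is \emph{$(\gamma,\alpha)$-certified} if there is a $P\succ0$ such that, on $\mathscr{X}\times\mathscr{W}$,
\begin{equation}\label{eq:lmi}
\begin{bmatrix}A_\delta&B_\delta\\C_\delta&D_\delta\end{bmatrix}^{\!\top}
\begin{bmatrix}P&0\\0&I\end{bmatrix}
\begin{bmatrix}A_\delta&B_\delta\\C_\delta&D_\delta\end{bmatrix}
\preceq\begin{bmatrix}\alpha^2P&0\\0&\gamma^2I\end{bmatrix}.
\end{equation}
If $\alpha<1$, its \emph{time constant} is $\tau:=1/(1-\alpha)$.
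\end{defn}

For $\alpha=1$, this is the gain condition of \cite{KT}. If their condition holds strictly, then by compactness \eqref{eq:lmi} holds for some $\alpha<1$. After a linear change of state coordinates, we take $P=I$.

\begin{lem}[Consequences of the certificate]\label{lem:cert}
If \eqref{eq:nl} is $(\gamma,\alpha)$-certified with $\alpha<1$, then
\[
\gamma_2\le\gamma,\qquad \gamma_1\le\bar\gamma_1:=\gamma\sqrt{\nz\tau},
\]
and any two trajectories satisfy
\begin{equation}\label{eq:fade}
\norm{\Delta z(k)},\ \norm{\Delta x(k+1)}\le\gamma\sum_{l\ge0}\alpha^l\norm{\Delta w(k-l)}.
\end{equation}
\end{lem}
\begin{pf}
By \eqref{eq:lmi}, the variations along any trajectory obey
\begin{multline}\label{eq:var}
\norm{\delta x(k+1)}^2+\norm{\delta z(k)}^2\le\\ \alpha^2\norm{\delta x(k)}^2+\gamma^2\norm{\delta w(k)}^2.
\end{multline}
Summation gives $\norm{\delta z}_2\le\gamma\norm{\delta w}_2$. If $\delta w$ is a unit impulse at time $j$, then $\norm{\delta x(j+l+1)}\le\gamma\alpha^l$, and summation with weights $\alpha^{-2l}$ gives $\sum_l\alpha^{-2l}\norm{\delta z(j+l)}^2\le\gamma^2$. Hence $\norm{\delta z(j+l)}\le\gamma\alpha^l$ and, by the Cauchy--Schwarz inequality, $\norm{\delta z}_1\le\bar\gamma_1$. The claims follow by integrating along the segment between two inputs. \proofdone
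\end{pf}

Fix $\kappa>0$. For a word length $b\in\mathbb{N}$, the input step is $q=2^{-b}$ and the output step is $\kappa q$. Thus $\log_2(1/\kappa)$ is the number of extra output bits. Let $\mathscr{W}_q:=\mathscr{W}\cap q\mathbb{Z}^{\nw}$.

\begin{defn}[Fixed-point implementation]
An \emph{implementation} is a causal map $\hat G_q:\mathscr{W}_q^{\mathbb{N}}\to(\kappa q\mathbb{Z}^{\nz})^{\mathbb{N}}$, with output $\hat z$. Its \emph{gain} is its incremental $\ell_2$-gain on $\mathscr{W}_q^{\mathbb{N}}$, and its \emph{error} is $\sup_w\norm{\hat G_qw-Gw}_\infty$. It is \emph{faithful} if the error is less than $\kappa q$. A family $(\hat G_q)$ is \emph{consistent} if the error tends to zero as $q\to0$.
\end{defn}

An implementation has \emph{finite memory} if, for some $K$, $\hat z(k)$ depends on the input only through $w(k-K),\dots,w(k)$. If it is also periodic, it is a finite-state machine. Note that the analog-to-digital converter is not included, since a non-constant map from real inputs to a lattice always has infinite gain.

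The problem is to determine
\[
\Gamma_\kappa:=\inf\ \limsup_{q\to0}\ \mathrm{gain}(\hat G_q),
\]
where the infimum is over all consistent families.

\section{Incremental Performance of Implementations}\label{sec:main}
Two inputs in $\mathscr{W}_q^{\mathbb{N}}$ are \emph{neighbors} if they differ in one sample, by $q$. Two inputs with $\norm{\Delta w}_2<\infty$ are joined by $\norm{\Delta w}_1/q$ steps between neighbors, and
\begin{equation}\label{eq:lattice}
q\norm{\Delta w}_1\le\norm{\Delta w}_2^2 .
\end{equation}

\subsection{Lower Bound}
\begin{thm}[Gain limitation]\label{thm:lower}
Every consistent family satisfies
\begin{equation}\label{eq:lower}
\liminf_{q\to0}\ \mathrm{gain}(\hat G_q)\ge\max\{\gamma_2,\sqrt{\kappa\gamma_1},\kappa\}.
\end{equation}
\end{thm}
\begin{pf}
Suppose that the gain is at most $\Gamma<\infty$ along a sequence $q\to0$. The samples of $\Delta\hat z$ are multiples of $\kappa q$, so for neighbors
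\[
\kappa q\norm{\Delta\hat z}_1\le\norm{\Delta\hat z}_2^2\le\Gamma^2q^2 .
\]
Summing over a chain of neighbors gives $\norm{\Delta\hat z}_1\le(\Gamma^2/\kappa)\norm{\Delta w}_1$.

Take two finitely supported inputs with dyadic rational samples, restrict the outputs to a finite horizon and let $q\to0$. Then $G$ inherits this $\ell_1$ bound and the $\ell_2$ bound $\Gamma$. By continuity and causality, both extend to all inputs. Hence $\gamma_1\le\Gamma^2/\kappa$ and $\gamma_2\le\Gamma$.

Finally, as $G\ne0$, for small $q$ some pair of neighbors has different outputs. This gives $\Gamma\ge\kappa$. \proofdone
\end{pf}

\begin{rem}
The bound is easily matched on average by classical dithering (\cite{GS}). Put $\hat z=\kappa q\lfloor z/(\kappa q)+\vartheta\rfloor$, with one $\vartheta$ uniform on $[0,1)$ for both trajectories. Each sample satisfies $\mathbb{E}|\Delta\hat z|^2\le|\Delta z|^2+\kappa q|\Delta z|$, so by \eqref{eq:lattice}, $\mathbb{E}\norm{\Delta\hat z}_2^2\le(\gamma_2^2+\kappa\gamma_1)\norm{\Delta w}_2^2$. This holds for each fixed pair of inputs, but does not bound the gain for any value of $\vartheta$.
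\end{rem}

\subsection{Sparse Implementations}\label{sec:sparse}
We call an implementation \emph{$\sigma$-sparse} if the outputs of any two neighbors differ in at most $\sigma$ samples.

\begin{lem}[Gain through sparsity]\label{lem:sparse}
A faithful $\sigma$-sparse implementation has gain at most $\gamma_2+2\kappa\sqrt\sigma$. Moreover, $\hat G_q-G$ has gain at most $(4\kappa^2\sigma+2\kappa\gamma_1)^{1/2}$.
\end{lem}
\begin{pf}
By \eqref{eq:lattice}, the support of $\Delta\hat z$ has at most $\sigma\norm{\Delta w}_2^2/q^2$ samples. Every sample of $\Delta\hat z-\Delta z$ has modulus less than $2\kappa q$. On that support, $\Delta\hat z-\Delta z$ therefore has norm at most $2\kappa\sqrt\sigma\norm{\Delta w}_2$, which proves the first claim. Off the support it equals $-\Delta z$, so its squared norm there is at most $2\kappa q\norm{\Delta z}_1\le2\kappa\gamma_1\norm{\Delta w}_2^2$. \proofdone
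\end{pf}

Sparsity will come from quantizers that share few thresholds. A \emph{dyadic interval} is a set $U=[a2^{-p},(a+1)2^{-p})$ with $a,p\in\mathbb{N}$. Every interval in $[0,\infty)$ of length $\lambda\in(0,1]$ contains one of length more than $\lambda/4$. The \emph{threshold set} $T(U)\subseteq\mathbb{Z}$ is the residue class modulo $2^p$ obtained by reversing the $p$ binary digits of $a\bmod2^p$. For real $y$, put
\[
\lfloor y\rfloor_U:=\max\{m\in T(U)\mid m\le y\},
\]
so that $0\le y-\lfloor y\rfloor_U<1/|U|$. For $y\in\mathbb{Z}$, let $\langle y\rangle_U$ be the integer $y'$ of least modulus with $\lfloor y'\rfloor_U=\lfloor y\rfloor_U$.

For the rest of this section, the system is $(\gamma,\alpha)$-certified with $\alpha<1$. Define
\begin{gather*}
L:=\lceil\log_2\tau\rceil,\qquad N:=2^L,\\
H:=\big\lceil2\ln\big(\mathrm{e}+512\sqrt{\nw}\,\tau^3\gamma/\kappa\big)\big\rceil,\qquad M:=L+H.
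\end{gather*}
Note that $\alpha^N\le1/\mathrm{e}$. Let $K$ be the least integer with $K\ge(H+1)N$ and $\gamma\sqrt{\nw}\,\tau\alpha^K\le\kappa q/8$. Only $K$ depends on the word length, and $K=O(b)$.

For $l\ge1$, fix a dyadic interval $U_l\subseteq[\frac1{l+1},\frac1l)$ with $1/|U_l|\le4l(l+1)$. The \emph{coarse input} $w^k$ seen from time $k$ is given by $w^k(k):=w(k)$,
\[
w^k(k-l):=q\,\langle w(k-l)/q\rangle_{U_l},\qquad 1\le l\le K,
\]
applied entrywise, and $w^k:=0$ at all other times. It takes values in $\mathscr{W}_q$.

\begin{lem}[Coarse inputs]\label{lem:coarse}~
\begin{enumerate}
\item[(i)] If $w,\tilde w$ are neighbors, then $w^k=\tilde w^k$ for all but at most two $k$. One of these is the time at which they differ.
\item[(ii)] Let $k_0\le k-HN$. If $v$ equals $w$ on $[k_0,k]$ and $w^k$ before $k_0$, then $\norm{(Gv)(k)-(Gw)(k)}\le\kappa q/4$.
\item[(iii)] On $[k-(H+1)N,k]$, the inputs $w,w^k$ differ by $O(q)$, and so do their state responses, uniformly in $w$ and $k$.
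\end{enumerate}
\end{lem}
\begin{pf}
Let a sample at time $j$ change from $(m-1)q$ to $mq$. For $k>j$, this affects $w^k$ only if $m\in T(U_{k-j})$. By Lemma \ref{lem:kraft} in the Appendix, there is at most one such $k$. This proves (i).

Since $1-\sqrt\alpha\ge1/(2\tau)$, we have $\sum_l l(l+1)\alpha^{l/2}\le16\tau^3$. In \eqref{eq:fade}, the lags $HN<l\le K$ thus contribute at most
\[
64\gamma\sqrt{\nw}\,\tau^3\alpha^{HN/2}q\le\kappa q/8 .
\]
The lags $l>K$ contribute at most $\kappa q/8$ by the choice of $K$. This proves (ii).

The same estimates give $\sum_{l\ge0}\alpha^l\norm{(w-w^k)(k-l)}=O(q)$. As $(H+1)N$ does not depend on $q$, (iii) follows from \eqref{eq:fade}. \proofdone
\end{pf}

This already gives a gain bound that does not depend on the word length.

\begin{thm}[Time-invariant implementation]\label{thm:ti}
Let \eqref{eq:nl} be $(\gamma,\alpha)$-certified with $\alpha<1$. For every word length, it has a faithful time-invariant implementation with finite memory and gain at most $\gamma_2+2\kappa\sqrt{\nz(HN+2)}$.
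\end{thm}
\begin{pf}
Take $v$ as in Lemma \ref{lem:coarse}(ii) with $k_0=k-HN$, and round $(Gv)(k)$ to the nearest output level. The error is at most $3\kappa q/4$. A step between neighbors at time $j$ affects only the times $j,\dots,j+HN$ and, by Lemma \ref{lem:coarse}(i), at most one other. Now apply Lemma \ref{lem:sparse}. \proofdone
\end{pf}

\begin{rem}
By Lemma \ref{lem:sparse}, the gain of the error of this implementation tends to zero with $\kappa$, uniformly in $q$. Suppose that the sums of an incremental (Q,S,R) supply function over $[0,k]$ are always at least $\mu\sum_{j\le k}\norm{\Delta w(j)}^2$, with $\mu>0$. They then stay non-negative for the implementation, given a number of extra output bits that is independent of the word length.
\end{rem}

\subsection{Nearly Optimal Implementation}
The bound of Theorem \ref{thm:ti} grows at least like $\kappa\sqrt\tau$, whatever the value of $\gamma_1$. Our main result closes most of the gap to Theorem \ref{thm:lower}.

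\begin{thm}[Nearly optimal gain]\label{thm:main}
Let \eqref{eq:nl} be $(\gamma,\alpha)$-certified with $\alpha<1$, and put
\[
\Lambda:=\min\{M,\ 20+4\log_2(\bar\gamma_1/\gamma_1)\}.
\]
For every sufficiently large word length, there is a faithful $N$-periodic implementation with finite memory and gain at most
\begin{equation}\label{eq:upper}
\gamma_2+64\,\nx^{9/4}\Lambda\sqrt{\kappa\gamma_1}+6\kappa\sqrt{\nz+\nx^3M}.
\end{equation}
In particular, $\Gamma_\kappa$ exceeds the right-hand side of \eqref{eq:lower} by a factor $O(\log(2+\tau+\gamma/\kappa))$, where the constant depends only on $\nx,\nw,\nz$.
\end{thm}

The idea is that a block of past inputs acts on later outputs only through $\nx$ numbers. Each output sample quantizes these numbers with its own thresholds, whose density is proportional to its sensitivity. The blocks are those used in data structures for partial sums (\cite{Fen}).

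\begin{pf}
Write $n=\nx$. A tolerance $\eta>0$ is taken small first, independently of $q$, and then $q$ is taken small.

\emph{Step 1: blocks.} Call the time intervals $[mN,(m+1)N)$ frames. For $k$ in the frame starting at $mN$, put $k_0=(m-H)N$. Split $[k_0,k)$ into $H$ frames, followed by intervals whose lengths are the powers of two in the binary expansion of $k-mN$, in decreasing order. These are the \emph{blocks} of $k$.

The \emph{type} of a block shorter than $N$ is its length. The type of a full frame is its distance $\nu\in\{1,\dots,H\}$, in frames, from that of $k$. There are $M$ types, and $k$ has at most one block of each type.

For a type $t$ and a time $j$, at most one block $\m{I}$ of type $t$ contains $j$. The times $k$ having $\m{I}$ as their block of type $t$ form an interval $\m{I}'$ of the same length. It starts $d_t$ steps after $\m{I}$ ends, where $d_t=0$ for short blocks and $d_t=(\nu-1)N$ for frames. Put
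\[
\omega_t:=\sqrt{\nz|\m{I}|}\,\alpha^{d_t},\quad g_t:=\min\{\gamma_1,\gamma\omega_t\},\quad \Sigma:=\sum_t\sqrt{g_t}.
\]
We claim that
\begin{equation}\label{eq:Sigma}
\Sigma\le\Lambda\sqrt{\gamma_1}.
\end{equation}
Clearly $\Sigma\le M\sqrt{\gamma_1}$. Furthermore, $\gamma\omega_t\le\sqrt2\,\bar\gamma_12^{-i/2}$, where $i=\log_2(N/|\m{I}|)$ for short blocks and $i=\nu-1$ for frames. Each $i\in\mathbb{N}$ occurs at most twice. Let $i_*=1+2\log_2(\bar\gamma_1/\gamma_1)$. Using $g_t\le\gamma_1$ for $i<i_*$ and a geometric series for $i\ge i_*$ gives
\[
\Sigma\le2\big(i_*+1+(1-2^{-1/4})^{-1}\big)\sqrt{\gamma_1}.
\]
As $(1-2^{-1/4})^{-1}<7$, this proves \eqref{eq:Sigma}.

\emph{Step 2: coordinates.} Fix a block $\m{I}=[k_1,k_2)$ of type $t$ and an input $u$ with state response $x_u$. Let $\phi(y,u)$ be the state at time $k_2$ reached from state $y$ at time $k_1$. Let $\m{R}(u)$ be the Jacobian of $\phi$ with respect to the input samples in $\m{I}$, evaluated at $(x_u(k_1),u)$. For an output sample $o$ in $\m{I}'$, let the row vector $c_o(u)$ be the derivative of that sample with respect to $x(k_2)$ along the trajectory.

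By \eqref{eq:var}, $\sum_o|c_or|\le\omega_t\norm r$ for all $r\in\mathbb{R}^n$. If $r$ is a column of $\m{R}$, then $\norm r\le\gamma$. Moreover, the $c_or$ are then derivatives of $G$ with respect to a single input sample, so their moduli sum to at most $\gamma_1$. Hence
\begin{equation}\label{eq:col}
\textstyle\sum_o|c_or|\le g_t .
\end{equation}
The same holds if $\norm r\le\varepsilon:=\gamma_1/\sqrt{\nz N}$, where $\varepsilon\le\gamma$ by Lemma \ref{lem:cert}. Thus \eqref{eq:col} holds on the convex hull $\m{K}$ of $\varepsilon\mathbb{B}$ and the columns of $\pm\m{R}$.

By John's theorem (see \cite{Ball}), the symmetric convex body $\m{K}$ has a unique enclosing ellipsoid of least volume. It has the form $E\mathbb{B}$ with $E=E(u)\succ0$, and $E\mathbb{B}\subseteq\sqrt n\,\m{K}$. With $a_{oi}(u):=2c_o(u)E(u)e_i$, we obtain
\begin{equation}\label{eq:john}
\norm{E^{-1}r}\le1,\qquad \textstyle\sum_o|a_{oi}|\le2\sqrt n\,g_t,
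\end{equation}
for each column $r$ of $\m{R}$ and each $i\le n$. Also $\varepsilon I\preceq E\preceq\sqrt n\gamma I$. The matrix $E$ depends continuously on $\m{R}$. Indeed, nearby bodies contain each other up to a dilation close to one, so a limit of minimal ellipsoids is minimal, and uniqueness applies.

The point $\theta(u):=(x_u(k_1),E(u))$ lies in the compact set
\[
\Theta:=\mathscr{X}\times\{E=E^\top\mid\varepsilon I\preceq E\preceq\sqrt n\gamma I\}\subset\mathbb{R}^d,
\]
where $d=n(n+3)/2$. Let $\pi:\Theta\to\Theta$ be the map of Lemma \ref{lem:list} with tolerance $\eta$. At time $k\in\m{I}'$ we use
\[
(\bar y,\bar E):=\pi(\theta(w^k)),\qquad \xi(u):=\tfrac1{2q}\bar E^{-1}\phi(\bar y,u).
\]
Given $(\bar y,\bar E)$, the vector $\xi(u)$ depends only on the values of $u$ in $\m{I}$.

Lemma \ref{lem:coarse}(iii) and uniform continuity on compact sets give the following fact.
\begin{enumerate}
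\item[($*$)] The values at $w^k$ and at $w$ of $\theta$, of $\m{R}$, and of $c_o,a_{oi}$ for samples $o$ up to time $k$, differ by an amount that tends to zero with $q$, uniformly in $w$, $k$ and the block.
\end{enumerate}

\emph{Step 3: thresholds.} Put $\kappa_t:=\kappa\sqrt{g_t}/(8n\Sigma)$, so that $\sum_tn\kappa_t=\kappa/8$. Fix $i\le n$, and order the samples $o$ in $\m{I}'$ by time and then by index. Starting from zero, lay out consecutive half-open intervals $Y_o(u)$ of length
\[
|Y_o(u)|=\frac{8|a_{oi}(u)|}{\kappa_t}+\frac1{\nz N}.
\]
By \eqref{eq:john}, they lie in $[0,\sigma_t]$, where
\[
\sigma_t:=1+128\,n^{3/2}\sqrt{g_t}\,\Sigma/\kappa .
\]
Let $o$ be a sample at time $k$. If $|Y_o(w^k)|>1$, let $\m{Q}_{oi}$ be the identity on $\mathbb{R}$. Otherwise, let $U_{oi}$ be the leftmost of the longest dyadic intervals in the middle half of $Y_o(w^k)$, and let $\m{Q}_{oi}:=\lfloor\cdot\rfloor_{U_{oi}}$. Then $|U_{oi}|>|Y_o(w^k)|/8$. In both cases,
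\begin{equation}\label{eq:qerr}
|a_{oi}(w^k)|\,|\m{Q}_{oi}(y)-y|\le\kappa_t\quad\text{for all }y\in\mathbb{R}.
\end{equation}

All lengths are at least $1/(\nz N)$. By ($*$), for small $q$ the middle half of $Y_o(w^k)$ therefore lies in $Y_o(w)$. The intervals $Y_o(w)$ are disjoint. Hence, although different times use different coarse inputs, the following holds for the fixed block and index $i$.
\begin{enumerate}
\item[(a)] At most $2\sigma_t$ of the maps $\m{Q}_{oi}$ are the identity.
\item[(b)] By Lemma \ref{lem:kraft}, each integer is a threshold of at most $\lceil\sigma_t\rceil\le2\sigma_t$ of the others.
\end{enumerate}

\emph{Step 4: output.} For a sample $o$ at time $k$, let $\hat z_o$ be the output level nearest to
\begin{equation}\label{eq:out}
(Gw^k)_o+q\sum_{\m{I}}\sum_{i=1}^n a_{oi}(w^k)\big[\m{Q}_{oi}(\xi_i(w))-\xi_i(w^k)\big],
\end{equation}
with ties rounded up. Here $\m{I}$ runs over the blocks of $k$, each with its own $a$, $\m{Q}$ and $\xi$. This value depends only on $w(k-K),\dots,w(k)$ and $k\bmod N$.

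By \eqref{eq:qerr}, removing the maps $\m{Q}_{oi}$ changes \eqref{eq:out} by at most $\kappa q/8$. The term of the block $\m{I}$ then becomes
\[
c_oE\bar E^{-1}\big[\phi(\bar y,w)-\phi(\bar y,w^k)\big]=c_oE\bar E^{-1}\bar{\m{R}}\,(w-w^k)|_{\m{I}}.
\]
Here $c_o,E$ are evaluated at $w^k$, and $\bar{\m{R}}$ is the average of the input Jacobian of $\phi(\bar y,\cdot)$ between $w^k$ and $w$. As $\eta,q\to0$, we have $E\bar E^{-1}\to I$ and $\bar{\m{R}}-\m{R}(w^k)\to0$ uniformly.

Now take $v$ as in Lemma \ref{lem:coarse}(ii). Up to time $k$, it differs from $w^k$ only on the blocks, where $v-w^k=w-w^k=O(q)$. By the chain rule, the linearization of $(Gv)_o-(Gw^k)_o$ at $w^k$ is
\[
\textstyle\sum_{\m{I}}c_o\,\m{R}(w^k)\,(w-w^k)|_{\m{I}},
\]
and the remainder divided by $q$ tends to zero uniformly. So for small $\eta$ and $q$, the expression \eqref{eq:out} without the maps $\m{Q}_{oi}$ is within $\kappa q/16$ of $(Gv)_o$. With Lemma \ref{lem:coarse}(ii) and the final rounding, the error is at most
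\[
\big(\tfrac18+\tfrac1{16}+\tfrac14+\tfrac12\big)\kappa q<\kappa q .
\]
Hence the implementation is faithful.

\emph{Step 5: sparsity.} Let $w,\tilde w$ be neighbors that differ at time $j$. Set aside the at most $2\nz$ samples at times with $w^k\ne\tilde w^k$. For the remaining samples, all data in \eqref{eq:out} agree for the two inputs, except for $\xi(w)$ and $\xi(\tilde w)$ in a block containing $j$. Fix a type $t$ and its block $\m{I}\ni j$, if there is one.

By ($*$), for small $q$ the points $\theta(w^k)$, $k\in\m{I}'$, form a set of diameter less than $\eta/(d+1)$. By Lemma \ref{lem:list}, at most $d+1$ pairs $(\bar y,\bar E)$ are in use. For each of them,
\[
\xi(w)-\xi(\tilde w)=\pm\tfrac12\bar E^{-1}\bar r ,
\]
where $\bar r$ is a column of the input Jacobian of $\phi(\bar y,\cdot)$, averaged between $w$ and $\tilde w$. For small $\eta$ and $q$, $\bar r$ is close to a column of $\m{R}(w^k)$ and $\bar E$ is close to $E(w^k)$, so \eqref{eq:john} gives $\norm{\bar E^{-1}\bar r}\le2$. Thus each $\xi_i$ changes by at most one and crosses at most one integer.

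By (a) and (b), each index $i$ therefore affects at most
\[
2\sigma_t+2(d+1)\sigma_t\le8n^2\sigma_t
\]
samples. Summing over $i$ and $t$, the implementation is $\sigma$-sparse with
\[
\sigma=2\nz+8n^3M+1024\,n^{9/2}\Sigma^2/\kappa .
\]
Lemma \ref{lem:sparse} and \eqref{eq:Sigma} give \eqref{eq:upper}. The last claim follows from $\Lambda\le M=O(\log(2+\tau+\gamma/\kappa))$. \proofdone
\end{pf}

In the worst case, the logarithm disappears.

\begin{cor}[Worst-case gain]\label{cor:worst}
Let $\tau\ge2$ and $0<\kappa\le1$. The supremum of $\Gamma_\kappa$ over all $(1,1-1/\tau)$-certified systems of given dimensions is of order exactly
\[
1+\sqrt\kappa\,\tau^{1/4},
\]
with constants depending only on the dimensions.
\end{cor}
\begin{pf}
The function $(20+4s)2^{-s/2}$ decreases for $s\ge0$, so $\Lambda\sqrt{\gamma_1}\le20\sqrt{\bar\gamma_1}=20(\nz\tau)^{1/4}$. Moreover, $M=O(\log(\tau/\kappa))$, so $\kappa\sqrt M=O(1+\sqrt\kappa\,\tau^{1/4})$. Now \eqref{eq:upper} gives the upper bound. The lower bound follows from the system in Section \ref{sec:peak}, padded with unused inputs and with states and outputs that are zero. \proofdone
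\end{pf}

Hence, for long words, $\frac12\log_2\tau+O(1)$ extra output bits suffice to keep a certified unit gain within a constant factor, and in the worst case that many are needed.

\section{Implementation of LTI Systems}\label{sec:lti}
For LTI systems, a different construction gives a bound that involves neither the order nor the time constant. Let $G$ be the causal convolution with a nonzero scalar impulse response $g$, not necessarily of finite order. Then $\gamma_1=\norm g_1$, and the proof of Theorem \ref{thm:lower} applies unchanged. We use a lattice filter whose sections are weighted versions of the balancers of \cite{AHS}.

\begin{thm}[LTI systems]\label{thm:lti}
For such a system, $\Gamma_\kappa<\infty$ if and only if $\norm g_1<\infty$. In that case, there is a consistent family of time-invariant implementations with finite memory and gain at most $\kappa\lceil10\norm g_1/\kappa\rceil$.
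\end{thm}
\begin{pf}
Necessity follows from Theorem \ref{thm:lower}. For sufficiency, let $\beta\in[-1,1]$ have sign $\varsigma\in\{-1,1\}$. A \emph{section} maps $(x,y)\in\mathbb{Z}^2$ to
\[
x'=x-r,\quad y'=y+\varsigma r,\quad r=\big\lfloor|\beta|(x-\varsigma y)+\tfrac12\big\rfloor .
\]
It preserves $x+\varsigma y$ and maps $u=x-\varsigma y$ to $u-2r$. When $u$ increases by one, $r$ increases by zero or one. Hence
\begin{equation}\label{eq:section}
(\Delta x')^2+(\Delta y')^2\le(\Delta x)^2+(\Delta y)^2 .
\end{equation}

Connect sections with parameters $\beta_0,\dots,\beta_b$ in series, with a unit delay on the $x$-line between consecutive sections. Feed $(w/q,0)$ into the first section, and let $\hat z=\kappa qm\,y'$ at the last one, where $m=\lceil10\norm g_1/\kappa\rceil$. Summing \eqref{eq:section} over the sections and over time shows that the gain is at most $\kappa m$.

It remains to choose the parameters. Without rounding, a section is the matrix $I+F_j$, and the transfer function from $w/q$ to $y'$, in the delay variable $\zeta$, is
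\begin{gather*}
e_2^\top(I+F_b)Z\cdots Z(I+F_0)e_1,\\
F_j=\begin{bmatrix}-|\beta_j|&\beta_j\\\beta_j&-|\beta_j|\end{bmatrix},\qquad Z=\begin{bmatrix}\zeta&0\\0&1\end{bmatrix}.
\end{gather*}
Expand this in the $F_j$. The term of order zero vanishes, and the terms of order one sum to $\sum_j\beta_j\zeta^j$. Let $\varrho(\beta)\in\mathbb{R}^{b+1}$ be the coefficient vector of the rest.

Give a polynomial matrix the norm obtained by summing the moduli of all coefficients in each column and taking the maximum. This norm is submultiplicative, and it equals $2|\beta_j|$ for $F_j$ and $1$ for $Z$. Hence, for $\norm\beta_1\le1/5$,
\[
\norm{\varrho(\beta)}_1\le \mathrm{e}^{2/5}-1-\tfrac25<\tfrac1{10}.
\]
Put $g'=(g(0),\dots,g(b))/(\kappa m)$, so that $\norm{g'}_1\le1/10$. The continuous map $\beta\mapsto g'-\varrho(\beta)$ sends the ball $\norm\beta_1\le1/5$ into itself. By Brouwer's theorem it has a fixed point, for which the unrounded filter has impulse response $g'$.

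Each $I+F_j$ has induced $\infty$-norm one, and each rounding adds at most $1/2$ to either line. The error is thus at most $\kappa qm(b+1)/2+\sum_{l>b}|g(l)|$, which tends to zero. \proofdone
\end{pf}

\begin{rem}
If $\kappa\ge10\norm g_1$, Theorems \ref{thm:lower} and \ref{thm:lti} give the exact value $\Gamma_\kappa=\kappa$. A stable system of order $\nx$ satisfies $\norm g_1\le(2\nx+1)\gamma_2$ (\cite{BD}), so $\Gamma_\kappa\le\kappa+10(2\nx+1)\gamma_2$ for all pole locations. For scalar signals, the growth with $\tau$ in Corollary \ref{cor:worst} is therefore a nonlinear effect.
\end{rem}

\section{Examples}\label{sec:example}
\subsection{Rounding to Nearest}
Take $f(x,w)=x/2+w/4$, $h(x,w)=x$, $\kappa=1$ and $b\ge2$. Let $w(k)=q$ for all $k\in\mathbb{N}$, and let $\tilde w$ equal $w$ except that $\tilde w(0)=3q$. For $k\ge1$,
\[
z(k)=(\tfrac12-2^{-k-1})q,\qquad \tilde z(k)=(\tfrac12+2^{-k-1})q .
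\]
These values round to $0$ and $q$ forever. Exact arithmetic followed by rounding to nearest thus has infinite gain. Rounding the state at each step gives the same two outputs. Truncating the impulse response at lag $K$ before rounding gives a gain of at least $\sqrt K/2$, while consistency requires $K\to\infty$. In contrast, Theorem \ref{thm:ti} gives a bounded gain with an error of at most $3q/4$.

\subsection{Peak Detector}\label{sec:peak}
On $\mathscr{X}=[0,1]$, consider
\[
f(x,w)=a(x)+\tfrac12\max\{w-a(x),0\}^2,\qquad z=h(x),
\]
where $a:\mathscr{X}\to\mathscr{X}$ describes the leakage. The set $\mathscr{X}$ is invariant. With $\lambda=\max\{w-a(x),0\}\in[0,1]$, we have $A_\delta=(1-\lambda)a'$ and $B_\delta=\lambda$. By convexity,
\[
(A_\delta\delta x+B_\delta\delta w)^2\le(a')^2\delta x^2+\delta w^2 .
\]
Hence the system is $(1,\alpha)$-certified, with $P=1$, whenever $(a')^2+(h')^2\le\alpha^2$. The input $(1,0,0,\dots)$ gives $x(1)=1/2$ and $x(k+1)=a(x(k))$ afterwards. We compare it with the zero input.

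First, let $\frac12\le\alpha<1$, $a(x)=\alpha^2x$ and $h(x)=\alpha\sqrt{1-\alpha^2}\,x$. The certificate holds, and
\[
\gamma_2\ge\frac{\alpha}{2\sqrt{1+\alpha^2}}\ge\frac15,\qquad
\gamma_1\ge\frac{\alpha}{2\sqrt{1-\alpha^2}}\ge\frac{\sqrt\tau}{6}.
\]
Theorem \ref{thm:lower} gives $\Gamma_\kappa\ge\max\{1/5,\sqrt{\kappa/6}\,\tau^{1/4}\}$, as used in Corollary \ref{cor:worst}.

Next, let $a(x)=x-x^3/3$ and $h(x)=x^2/2$. Then $(a')^2+(h')^2=1-x^2+x^4\le1$, so the non-strict condition of \cite{KT} holds with $\gamma=1$. The state decreases to zero, the only fixed point of $a$. Hence $\prod_k(1-x(k)^2/3)=0$, which implies $\sum_kx(k)^2=\infty$ and $\gamma_1=\infty$. By Theorem \ref{thm:lower}, the gain of every consistent family tends to infinity, for every $\kappa$. The hypothesis $\alpha<1$ in Section \ref{sec:main} therefore cannot be dropped.

\section{Conclusion}\label{sec:conclusion}
In this paper, it has been shown that longer words alone do not recover a certified incremental gain. The gain of fixed-point implementations is also limited by the incremental $\ell_1$-gain and by the ratio of the quantization steps. For strictly certified systems of fixed dimensions on a compact convex invariant region, this limit is attained for long words up to a logarithmic factor, and in the worst case up to a constant. It remains open whether the logarithm can be removed for each individual nonlinear system, and whether the bound of Theorem \ref{thm:main} can be reached by a time-invariant implementation.

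\appendix
\section{Two Rounding Lemmas}
Both lemmas are known, and proofs are included for completeness. The first is the scheduling of periods that are powers of two, as in \cite{Hol}. The second is a classical covering argument; see \cite{VW} for rounding maps of this kind.

\begin{lem}[Shared thresholds]\label{lem:kraft}
For a family of disjoint dyadic intervals $U\subseteq[0,s]$, each integer belongs to at most $\lceil s\rceil$ of the sets $T(U)$.
\end{lem}
\begin{pf}
Each $U$ lies in one of $\lceil s\rceil$ unit intervals, within which it has a binary address. An integer lies in $T(U)$ exactly when its binary digits, read from the least significant one and using two's complement, begin with this address. Two disjoint dyadic intervals in the same unit interval have addresses of which neither is a prefix of the other. Their threshold sets are therefore disjoint. \proofdone
\end{pf}

\begin{lem}[Rounding with few values]\label{lem:list}
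For $\Theta\subseteq\mathbb{R}^d$ and $\eta>0$, there is a map $\pi:\Theta\to\Theta$ with $\norm{\pi(\theta)-\theta}_\infty\le\eta$ that takes at most $d+1$ values on every set of $\infty$-norm diameter less than $\eta/(d+1)$.
\end{lem}
\begin{pf}
Take $d+1$ grids of cubes of side $\eta$, shifted by $i\eta/(d+1)$ in every coordinate, for $i=0,\dots,d$. Each coordinate of $\theta$ is at distance less than $\eta/(2d+2)$ from the cube boundaries of at most one grid. So in some grid, $\theta$ is at least that far from all boundaries.

Choose the first such grid, and let $\pi(\theta)$ be a point of $\Theta$, fixed in advance, in the cube containing $\theta$. Points assigned to different cubes of one grid are at least $\eta/(d+1)$ apart. A set of smaller diameter thus uses at most one cube of each grid. \proofdone
\end{pf}

\end{document}
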